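# Private Mechanisms in Cascade: Contraction Beyond the Dobrushin Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cascades of discrete mechanisms that satisfy $(\varepsilon,c)$-pointwise maximal leakage (PML) on $N$ input symbols. Once $\Lambda=Nce^\varepsilon\ge 2$, such mechanisms can have Dobrushin coefficient one. We show that contraction continues in this regime, towards a channel with $\lfloor\Lambda\rfloor$ symbols. Every cascade can be simulated with shared randomness and $\lfloor\Lambda\rfloor$ messages, except with a geometrically decaying probability. The optimal ratio of this decay is the fractional part of $\Lambda$. For all privacy parameters, we also determine the delay before the decay sets in, up to a universal constant. The main tool is an exact collapse theorem: a product of $O(\log\log k)$ kernels with maximal leakage at most $\log k$ can be simulated without error using $k$ messages, whatever the alphabet sizes. This number of factors is optimal in order.

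## I. Introduction

A local privacy mechanism is a Markov kernel that randomizes a data point before passing it on. If the data travels through several parties that each apply such a mechanism, the last party sees the output of a *cascade*
$$X\xrightarrow{K_1}Y_1\xrightarrow{K_2}\cdots\xrightarrow{K_n}Y_n .$$
Privacy amplification and private mixing times [7], [8] depend on how much of $X$ survives in $Y_n$. The usual tool is the Dobrushin coefficient [3],
$$\eta_{\rm TV}(K)=\max_{x,x'}{\rm TV}\big(K(\cdot|x),K(\cdot|x')\big).$$
Under $\varepsilon$-local differential privacy (LDP) it is at most $(e^\varepsilon-1)/(e^\varepsilon+1)$ [4], so a long cascade forgets its input.

LDP excludes every kernel in which some outcome rules out some input. To cover such kernels, Grosse, Saeidian, Oechtering and Skoglund [1] introduced $(\varepsilon,c)$-PML, which bounds the pointwise maximal leakage [5] for all priors with minimum mass $c$. For mechanisms with $N$ inputs they proved
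$$\eta_{\rm TV}(K)\le\min\Big\{\frac{e^\varepsilon-1}{e^\varepsilon(1-Nc)+1},\,1\Big\},\tag{1}$$
and they showed that the value one is attained when $Nce^\varepsilon\ge2$. Above this threshold, the coefficient says nothing about cascades.

Information is nevertheless lost there. The kernel
$$K=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0.25&0.25&0.5&0\\0.35&0.35&0.3&0\end{bmatrix}$$
satisfies $(\log 2.5,\,1/4)$-PML, and all its powers have Dobrushin coefficient one. However, the maximal leakage of $K^n$ is $\log(2+2^{-n})$. The integer part of $2.5$ survives, and the fractional part decays geometrically. We prove that this is the worst-case behavior of arbitrary private cascades, even when the mechanisms and alphabets change at every step.

### A. Contributions

Theorem 1 identifies, for all privacy parameters, how many symbols survive a cascade and the exact geometric rate at which all other information disappears. It also gives the initial delay up to a universal constant. Below the threshold, one symbol survives and the rate is (1). Above it, $\lfloor Nce^\varepsilon\rfloor$ symbols survive.

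The proof rests on Theorem 2, which turns a leakage constraint into an exact communication constraint after finitely many steps. Section IV gives consequences for maximal leakage, $f$-divergences, mixing times and minimax risk. The lemmas are proved in the appendices.

## II. Preliminaries

All alphabets are finite, $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and logarithms are natural. A kernel $K$ is a row-stochastic matrix with entries $K(y|x)$ and rows $K_x$. The product $AB$ applies $A$ first, and $K_{1:n}=K_1\cdots K_n$ denotes a cascade. We identify maps with deterministic kernels and write $|\varphi|$ for the size of the image of a map $\varphi$. All constants in $O(\cdot)$ are universal.

### A. Couplings and Contraction Coefficients

For a nonnegative matrix $K$, let
$$L(K)=\sum_y\max_xK(y|x),\qquad \tau(K)=\sum_y\min_xK(y|x).$$
For kernels, $\log L(K)$ is the maximal leakage [6], $\tau(K)$ is the Doeblin coefficient, and $L(AB)\le\min\{L(A),L(B)\}$. Subtracting the column minima gives the decomposition
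$$K=\tau K^0+(1-\tau)K',\qquad (1-\tau)L(K')=L(K)-\tau,\tag{2}$$
where $\tau=\tau(K)$, the kernel $K^0$ has identical rows, and $K'$ is a kernel.

**Definition 1.** A *coupling* of $K$ is a random map $F$ with $\mathbb P[F(x)=y]=K(y|x)$ for all $x,y$. Define
$$\delta_k(K)=\min_F\mathbb P\big[|F|>k\big],\qquad \mathcal C_k=\{K:\delta_k(K)=0\}.$$
We write $K\in\mathcal C_k[\xi]$ if some $G\in\mathcal C_k$ satisfies ${\rm TV}(K_x,G_x)\le\xi$ for all $x$.

The class $\mathcal C_k$ consists of the kernels that can be simulated exactly with shared randomness and one of $k$ messages. The parties share $F$, and the sender names the position of $F(x)$ in its image. We have $\delta_1=1-\tau$, which equals $\eta_{\rm TV}$ for kernels with two rows.

We use the following elementary facts throughout.

1. The class $\mathcal C_k$ is convex and closed under multiplication by any kernel on either side. Approximation errors add under products and average under mixtures.
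2. By convexity, $L(K)\le\mathbb E|F|$ for every coupling. Hence $\delta_k(K)\ge L(W)-k$ whenever $W$ consists of $k+1$ rows of $K$.
3. A random *partial* map that assigns $y$ to $x$ with probability at most $K(y|x)$ extends to a coupling. Each unassigned input draws from its normalized remaining mass.
4. To couple $AB$, one may first couple $A$, and then choose a coupling of those rows of $B$ that lie in the realized image.

### B. Pointwise Maximal Leakage

For a prior $P_X$ of full support, the PML of an outcome is $\ell(X\to y)=\log\big(\max_xK(y|x)/P_Y(y)\big)$ [5]. Thus $\mathbb E\,e^{\ell(X\to Y)}=L(K)$.

A kernel with $N$ inputs satisfies $(\varepsilon,c)$-PML if $\ell(X\to y)\le\varepsilon$ for all outcomes and all priors with $\min_xP_X(x)\ge c$ [1]. Put $\lambda=Nc$. Minimizing $P_Y(y)$ over these priors shows that the condition is equivalent to
$$\max_xK(y|x)\le e^\varepsilon\Big(\frac\lambda N\sum_xK(y|x)+(1-\lambda)\min_xK(y|x)\Big)\quad\text{for all }y.\tag{3}$$

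For $\lambda\in[0,1]$, let $\mathcal M_\lambda(\varepsilon)$ be the set of kernels, of any size, that satisfy (3). The case $\lambda=0$ is $\varepsilon$-LDP. With $\Lambda=\lambda e^\varepsilon$, summing (3) over $y$ gives
$$L(K)\le\Lambda+(e^\varepsilon-\Lambda)\tau(K)\le e^\varepsilon.\tag{4}$$

### C. Related Work

Diaz, Sankar and Kairouz [9] proved $\eta_{\rm TV}(K)\le\min\{1,L(K)-1\}$. The extended version [2] of [1] treats general alphabets and hockey-stick divergences. It derives amplification by repeated post-processing when the bound (1) is less than one. Nonlinear versions of the Dobrushin and Doeblin coefficients are developed in [10], [11].

The closest precedent for an integer limit is due to Niesen, Fragouli and Tuninetti [12]. They showed that an infinite cascade of one fixed channel, with finite-length processing at the relays, has the rate of the best zero-error code of that length. They also showed exponential convergence for fixed, identical processing. Our bounds hold uniformly over all sequences of private kernels and all alphabet sizes, and they describe the entire end-to-end kernel.

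Makur and Singh [13], [14] relate $L(K)$ to couplings with small expected image. Lemma 1(b) below is their Theorem 4 in [13] when the second-largest column entries sum to at most one. Cubitt, Leung, Matthews and Winter [15] showed that $L(K)\le k$ exactly when $K$ can be simulated with $k$ messages and non-signalling correlations, and that shared randomness can require many more messages. Our Lemma 5 adapts the rejection sampling used in channel simulation [16], [17]. Lemma 3 uses the $k$-median rounding theorem of [18].

## III. Cascades with Bounded PML

Fix $\varepsilon>0$ and $\lambda\in[0,1]$, and recall that $\Lambda=\lambda e^\varepsilon=Nce^\varepsilon$. Define
$$r=\max\{1,\lfloor\Lambda\rfloor\},\qquad 
\rho=\begin{cases}\dfrac{e^\varepsilon-1}{e^\varepsilon-\Lambda+1},&\Lambda<2,\\[2mm] \Lambda-\lfloor\Lambda\rfloor,&\Lambda\ge2,\end{cases}$$
and
$$g=r+1-\Lambda\in(0,2],\qquad h=\frac{e^\varepsilon}{rg}+\log(2+\varepsilon).$$
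Note that $\rho<1$ always. Our main result shows that $r$ is the number of surviving symbols, $\rho$ is the rate, and $h$ is the delay.

**Theorem 1.** There is a universal constant $C$ such that the following hold.

**(a)** If $n>Ch$ and $K_1,\dots,K_n\in\mathcal M_\lambda(\varepsilon)$, then $K_{1:n}$ has a coupling $F$ with
$$|F|\le r+1\ \text{ always},\qquad \mathbb P\big[|F|=r+1\big]\le\rho^{\,n-Ch}.$$

**(b)** For every $N\ge r+2$, there is an $N\times N$ kernel $K\in\mathcal M_\lambda(\varepsilon)$ with $L(K^n)\ge r+\rho^n$ and $\delta_r(K^n)\ge\rho^n$ for all $n\ge1$.

**(c)** For every $1\le n\le h/C$, there are $K_1,\dots,K_n\in\mathcal M_\lambda(\varepsilon)$ with $\delta_r(K_{1:n})\ge1/2$.

No bound on $|F|$ is possible for a single mechanism. Consider the kernel, also used in [15], that maps an $m$-element subset of $[2m]$ to a uniformly chosen element of that subset. It belongs to $\mathcal M_1(\log2)$. The image of any coupling must meet every $m$-element subset, so $|F|\ge m+1$.

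We prove part (a) in three steps and then construct the mechanisms for (b) and (c). The first step concerns maximal leakage alone.

**Theorem 2 (Exact collapse).** For an integer $k\ge2$, let $n^*(k)$ be the least $n$ such that every product of $n$ kernels with $L(K_j)\le k$ lies in $\mathcal C_k$. Then
$$n^*(k)=\Theta\big(\log\log(4k)\big).$$
Moreover, if $k\ge(2n+4)^{2^n}$, there are $n$ kernels with $L(K_j)\le k-1$ and $\delta_k(K_{1:n})=1$.

We need four lemmas. The first merges inputs, and the second removes a small simulation error.

**Lemma 1.** Let $K$ have $m\ge2$ rows.

(a) $K\in\mathcal C_{m-\lfloor(m-L(K))/4\rfloor}$.

(b) $K$ has a coupling with $\mathbb E|F|\le\max\{m-1,L(K)\}$.

(c) For every coupling $F$ of $K$,
$$\delta_{m-1}(K)\le\tfrac12\Big(\mathbb E|F|-(m-1)+\mathbb P[|F|=m]\Big)_+.$$

(d) If $L(K)\le m-1$ and $L(B)\le m-1$, then $KB\in\mathcal C_{m-1}$.

**Lemma 2.** If $K\in\mathcal C_m[\xi]$ and $L(A)L(B)\xi\le1$, then $AKB\in\mathcal C_{m+1}$.

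The next two lemmas cover opposite situations. If three kernels lose little leakage, their product needs few messages beyond $k$. If a kernel leaks much less than its output alphabet allows, many outputs can be left unused.

**Lemma 3.** Let $k$ be an integer, let $L(A),L(B),L(V)\le k$, and put $\Delta=k-L(ABV)$. For every $\omega\ge1$,
$$ABV\in\mathcal C_{k+s}[2e^{-\omega}],\qquad s=\lceil58\,\omega(\Delta+\omega)\rceil.$$

**Lemma 4.** Let $K$ have $m$ rows and $m'\ge2$ columns. Put $u=m'-L(K)$ and $v=m-L(K)$, and suppose $u>0$. Then $K$ has a coupling with
$$\mathbb P\big[|F|>m'-\mu/2\big]\le e^{-\mu/8},\qquad \mu=\frac{u^2}{8(u+v)}.$$

*Proof of Theorem 2.* **Upper bound.** Say that a kernel has *surplus* $s\ge0$ if it lies in $\mathcal C_{k+s}$. By Lemma 1(a) and Fact 4, appending a kernel with $L\le k-\Delta$ changes the surplus from $s$ to at most
$$\big(\tfrac34s-\tfrac14\Delta+1\big)_+.\tag{5}$$
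In particular, $t$ kernels with $L\le k$ reduce it to at most $(3/4)^ts+4$. The same holds for $\mathcal C_{k+s}[\xi]$, with no increase in the error.

Set $\omega=5\log k$ and $\xi=k^{-5}$. Consider consecutive blocks $T_1,\dots,T_b$, each a product of three kernels with $L\le k$. Here $b=b_1+b_2+1$, where the positive integers $b_1,b_2$ are chosen below and depend only on $k$. Put
$$\Delta_j=k-L(T_j),\qquad D_j=\Delta_j+\omega,\qquad s_j=\lceil58\omega D_j\rceil\le59\omega D_j.$$
By Lemma 3, $T_j\in\mathcal C_{k+s_j}[2\xi]$. We claim that
$$T_1\cdots T_b\in\mathcal C_{k+s}[5\xi]\quad\text{for some } s\le\omega/4+4.\tag{6}$$

*Case 1: some $1<j<b$ satisfies $D_j\ge64s_b$ and $D_j^2\ge32s_{j-1}s_b$.*

At a total error of $4\xi$, replace $T_{j-1}$ and $T_b$ by mixtures of maps $\varphi$ and $\psi$ with $|\varphi|\le k+s_{j-1}$ and $|\psi|\le k+s_b$. Fix such maps. Let $W$ consist of the rows of $T_j\cdots T_{b-1}\psi$ indexed by the image of $\varphi$. After adding or deleting zero columns, $W$ has exactly $k+s_b$ columns. Also $L(W)\le k-\Delta_j$.

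In Lemma 4 we therefore have $u\ge s_b+\Delta_j\ge D_j$ and $v\le u+s_{j-1}$. Hence
$$\mu\ge\min\Big\{\frac u{32},\frac{u^2}{16s_{j-1}}\Big\}\ge2s_b.$$
So $W$ has a coupling with $|F|\le k$ except with probability $e^{-s_b/4}\le\xi$. This proves (6) with $s=0$.

*Case 2: there is no such $j$.*

Put $x_j=\max\{1,s_j/s_b\}$ and $\Gamma=64\cdot59\,\omega$. For $1<j<b$ we have $D_j\le64s_b\sqrt{x_{j-1}}$, and so $x_j\le\Gamma\sqrt{x_{j-1}}$. Iterating gives
$$x_j\le\Gamma^2x_1^{2^{1-j}}.$$
Since $x_1\le59\omega(k+\omega)$, a choice $b_1=O(\log\log(4k))$ ensures $x_{b_1}\le2\Gamma^2$. Then $s_{b_1}\le118\,\Gamma^2\omega D_b$.

Choose $b_2=O(\log\omega)$ with $(3/4)^{b_2}\cdot118\,\Gamma^2\omega\le1/3$. Up to error $2\xi$, the surplus after block $b_1$ is at most $s_{b_1}$. The next $b_2$ blocks reduce it to at most $D_b/3+4$. By (5), the last block reduces it to at most
$$D_b/4-\Delta_b/4+4=\omega/4+4.$$
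This proves (6).

Now place one further kernel on each side of the blocks. As $k^2\cdot5\xi\le1$, Lemma 2 gives an exact simulation with surplus at most $\omega/4+5$. Another $O(\log\omega)$ kernels reduce the surplus to at most $4$. By Lemma 1(d), each further pair of kernels reduces a positive surplus by one. In total, $O(\log\log(4k))$ kernels suffice.

**Lower bound.** Let $m_n=2n+4$ and $m_j=m_{j+1}^2$ for $j<n$. We run $n$ cascades side by side on disjoint alphabets. The input of the $i$th cascade is a two-element subset of $[m_i]$. Step $i$ replaces this pair by one of its elements, chosen uniformly. All other steps of that cascade are noiseless.

The image of any coupling must meet every pair, so $|F|\ge\sum_i(m_i-1)$ almost surely. Thus $\delta_{k_0}(K_{1:n})=1$ for $k_0=\sum_im_i-n-1$. On the other hand,
$$L(K_j)=\sum_{i<j}m_i+\frac{m_j}2+\sum_{i>j}\binom{m_i}2.$$
This gives $L(K_n)=k_0-1$ and $L(K_j)-L(K_{j+1})=-m_{j+1}<0$. Finally, $k_0\le nm_1\le(2n+4)^{2^n}$. For any $k\ge k_0$, add $k-k_0$ noiseless symbols. ∎

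The second step passes from maximal leakage to PML. A private mechanism can have $L(K)$ far above $\Lambda$, but by (4) it then erases its input with positive probability.

**Theorem 3.** Let $n_*=\max\{n^*(k):2\le k\le e^\varepsilon+1\}$. If $n\ge n_*+2e^\varepsilon/(rg)$ and $K_1,\dots,K_n\in\mathcal M_\lambda(\varepsilon)$, then $K_{1:n}\in\mathcal C_{r+1}$.

*Proof.* Mark the $n_*$ kernels with the smallest values of $L$. Let $k\ge r+1$ be the least integer that bounds these values. By (4), $k\le e^\varepsilon+1$.

Any product containing the marked kernels lies in $\mathcal C_k$. Indeed, we can absorb the other factors into marked neighbors, which does not increase $L$, and apply Theorem 2. This settles the case $k=r+1$.

Suppose $k\ge r+2$. Every unmarked kernel has $L>k-1$. By (4) and $g\le2$,
$$e^\varepsilon\tau(K_j)\ge k-1-\Lambda=(k-r-2)+g\ge g(k-r)/2.$$
Apply (2) to each unmarked kernel and expand the product. Every term containing a factor with identical rows has identical rows itself. Therefore
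$$K_{1:n}=(1-P)K^0+PG,$$
where $K^0$ has identical rows, $G\in\mathcal C_k$, and
$$P=\prod_{j\text{ unmarked}}\big(1-\tau(K_j)\big)\le e^{-(k-r)/r}\le r/k.$$

Write $G$ as a mixture of maps $\varphi$ with $|\varphi|\le k$. Given $\varphi$, retain a uniformly random subset of its image of size $\min\{r,|\varphi|\}$. Each image point is retained with probability at least $P$. So each input $x$ can use $\varphi(x)$ with probability exactly $P$, and only when that point is retained. All other inputs use one common, independent sample from the row of $K^0$. This is a coupling of $K_{1:n}$ with at most $r+1$ values. ∎

The third step determines how quickly the last extra symbol disappears.

**Theorem 4.** Let $t>t_0=9e^\varepsilon/(rg)$ and $K_1,\dots,K_t\in\mathcal M_\lambda(\varepsilon)$. If $W$ consists of $r+1$ rows of $K_{1:t}$, then $\delta_r(W)\le\rho^{\,t-t_0}$.

*Proof.* For $r=1$, we have $\delta_1(W)=\eta_{\rm TV}(W)\le\rho^t$ by (1), or by [4] when $\lambda=0$. Assume from now on that $r\ge2$, so that $g=1-\rho\le1$.

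We couple the $r+1$ inputs one step at a time. Let $Z_j$ be the image size after step $j$, and put
$$p_j=\mathbb P[Z_j=r+1],\qquad a_j=\mathbb EZ_j-r.$$
Both sequences are nonincreasing, $a_0=1$, and $a_j\le p_j$.

At step $j$, use (2) with $\tau=\tau(K_j)$. With probability $\tau$, send all points to one common sample. Otherwise couple the relevant rows of $K_j'$, using Lemma 1(b) if $Z_{j-1}=r+1$. By (2) and (4),
$$(1-\tau)\big(r+1-L(K_j')\big)\ge g-\tau(g+e^\varepsilon-1)\ge g-e^\varepsilon\tau.$$
Also $1-\tau\ge g-e^\varepsilon\tau$, and the image never grows. It follows that
$$a_{j-1}-a_j\ \ge\ \tau(\mathbb EZ_{j-1}-1)+p_{j-1}(g-e^\varepsilon\tau)_+\ \ge\ g\min\big\{p_{j-1},\,e^{-\varepsilon}(\mathbb EZ_{j-1}-1)\big\}.\tag{7}$$

By Lemma 1(c), $\delta_r(W)\le\frac12(a_t+p_t)_+$. We may thus assume $a_j+p_j>0$ for all $j\le t$. Then $a_j>-1$, and
$$\mathbb EZ_j-1\ge\max\{rp_j,\ r-1-p_j\}\ge\frac{r(r-1)}{r+1}\ge\frac r3.$$
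With $p^*=re^{-\varepsilon}/3$, inequality (7) becomes
$$a_{j-1}-a_j\ge g\min\{p_{j-1},p^*\}.$$

Let $t_1=\lceil2/(gp^*)\rceil$ and $t_2=\lceil1/g\rceil$. Since $e^\varepsilon\ge r$, we have $t_1+t_2\le t_0$. If $p_{t_1}>p^*$, then $a_{t_1}\le1-t_1gp^*\le-1$, a contradiction. Hence, for $t_1<j\le t$,
$$a_j\le a_{j-1}-gp_{j-1}\le\rho\,a_{j-1}.$$
Iterating gives $a_{t-t_2}\le\rho^{\,t-t_2-t_1}$. Summing the first inequality over the last $t_2$ steps gives $a_t\le a_{t-t_2}-p_t$. Therefore $a_t+p_t\le\rho^{\,t-t_0}$. ∎

*Proof of Theorem 1.* **(a)** Apply Theorem 3 to the first $n_1=n_*+\lceil2e^\varepsilon/(rg)\rceil$ kernels. Whenever the resulting image has $r+1$ points, apply Theorem 4 to those rows of the remaining product. By Theorem 2, $n_*=O(\log(2+\varepsilon))$, so $n_1+t_0=O(h)$.

**(b)** We use two mechanisms. The first is randomized response on $r+1$ symbols:
$$K(y|x)=\eta\,\mathbb 1\{x=y\}+\frac{1-\eta}{r+1}\quad(x,y\in[r+1]),\qquad\eta=\frac{e^\varepsilon-1}{e^\varepsilon-1+g}.$$
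All other rows are uniform on $[r+1]$. This kernel satisfies (3) with equality, and the first $r+1$ rows of $K^n$ have
$$L=1+r\eta^n.\tag{8}$$
If $\Lambda<2$, then $r=1$ and $\eta=\rho$, so Fact 2 gives (b).

If $\Lambda\ge2$, let $v(u)$ be the distribution with mass $u$ at $r+1$ and mass $(1-u)/r$ at each point of $[r]$. Let the inputs in $[r]$ pass noiselessly, and let row $r+1$ be $v(\rho)$. Let all other rows be $v(u)$, where
$$\rho+(N-r-1)u=N\rho/\Lambda.$$
We have $0\le u\le\rho$, because $1\le N/\Lambda\le N-r$ for $N\ge r+2$ and $r\ge2$. Each column maximum equals $\Lambda$ times the column average, so (3) holds. The first $r+1$ rows of $K^n$ have $L=r+\rho^n$, and Fact 2 again gives (b).

**(c)** Suppose first that $n\le(e^\varepsilon-1)/(2rg)$. Then (8) and Bernoulli's inequality give
$$\delta_r(K^n)\ge1-rn(1-\eta)\ge1/2.$$

Suppose next that $r\ge(2n+4)^{2^n}$. Take the kernels of Theorem 2 with $k=r$. To each $K_j$, add many rows equal to its normalized vector of column maxima, and add matching zero columns to $K_{j-1}$ if $j>1$. In every nonzero column, the ratio of maximum to average tends to $L(K_j)\le r-1<\Lambda$. So (3) holds once enough rows are added, and $\delta_r(K_{1:n})$ remains one.

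If neither condition holds, then $e^\varepsilon/(rg)\le6n$. For $e^\varepsilon\ge3/2$ this follows from $e^\varepsilon\le3(e^\varepsilon-1)$, and otherwise from $g>1/2$. Consequently $e^\varepsilon\le12n(2n+4)^{2^n}$, and hence $h=O(n)$. For large enough $C$, this contradicts $n\le h/C$. ∎

**Remark 1.** If $\Lambda\ge2$ is an integer, then $\rho=0$, and every cascade of length $n>Ch$ lies exactly in $\mathcal C_\Lambda$. In particular, at the threshold $\varepsilon=\log(2/(Nc))$ of [1], a long cascade is exactly a one-bit channel with shared randomness.

**Remark 2.** Consider a line of $k$-ary links, each assisted by its own non-signalling correlation. By [15] and Theorem 2, $\Theta(\log\log k)$ links are necessary and sufficient in the worst case for the line to become simulable by one $k$-ary link with shared randomness.

**Example 1 (The role of $c$).** Let $e^\varepsilon=25$ and $Nc=0.1$, so that $\Lambda=2.5$. A single mechanism can have $L(K)$ arbitrarily close to $25$, as $\varepsilon$-LDP randomized response on a large alphabet shows. The largest value for a cascade of length $n$ tends to $2$, with an excess of order $2^{-n}$. Thus $\varepsilon$ limits the leakage of one release, while $Nce^\varepsilon$ determines how much can persist.

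## IV. Extension to General $f$-Divergences

Theorem 1 describes the cascade itself, so it bounds information measures that are convex in the kernel. Throughout this section, the kernels belong to $\mathcal M_\lambda(\varepsilon)$, and $w_n=\rho^{\,n-Ch}$ for $n>Ch$. Let
$$D_f^{(k)}(P\|Q)=\max_{|\varphi|\le k}D_f(P\varphi\,\|\,Q\varphi)$$
be the largest $f$-divergence retained by a quantizer with $k$ cells.

**Proposition 1.** For $n>Ch$, every $f$-divergence and all input distributions $P,Q$,
$$D_f(PK_{1:n}\|QK_{1:n})\le(1-w_n)D_f^{(r)}(P\|Q)+w_nD_f^{(r+1)}(P\|Q),$$
with the convention $0\cdot\infty=0$.

*Proof.* Let $F$ be the coupling of Theorem 1(a). By joint convexity, the left side is at most $\mathbb E\,D_f(PF\|QF)$. The claim follows since $D_f^{(r)}\le D_f^{(r+1)}$. ∎

For $r=1$ the first term vanishes, and the divergence decays to zero. For $r\ge2$, the cascade asymptotically retains no more than the best $r$-cell quantizer.

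**Corollary 1 (Maximal leakage and mutual information).** For $n>Ch$,
$$r+\rho^{\,n}\ \le\ \sup_{K_1,\dots,K_n}L(K_{1:n})\ \le\ r+\rho^{\,n-Ch}.$$
Moreover, $I(X;Y_n)\le\log r+w_n\log(1+1/r)$ for every prior.

*Proof.* Use $L(K_{1:n})\le\mathbb E|F|$ and $I(X;Y_n)\le\mathbb E\log|F|$, together with parts (a) and (b) of Theorem 1. ∎

Corollary 1 controls the mean of $e^{\ell(X\to Y_n)}$ and makes no claim about its worst-case outcome. We have not optimized $C$, and the exact value of the supremum at a given $n$ remains open.

**Corollary 2 (Private mixing time).** For $0<w<1/2$, let $t_{\rm mix}(w)$ be the least $n\ge1$ such that every cascade of length $n$ has $\delta_r\le w$. Then
$$\max\Big\{\frac{\log w}{\log\rho},\ \frac hC\Big\}\ \le\ t_{\rm mix}(w)\ \le\ \frac{\log w}{\log\rho}+Ch+1,$$
where $\log w/\log\rho$ is read as zero if $\rho=0$.

*Proof.* The upper bound is Theorem 1(a). The two lower bounds are parts (b) and (c). ∎

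**Example 2 (Private minimax risk).** Suppose each of $m$ users sends a sample through a separate cascade of length $n>Ch$. Let $R^\star$ be the minimax risk of an estimation problem based on the outputs. Let $R_k^\star$ be the minimax risk when each user instead sends one of $k$ messages, with public randomness and no privacy constraint.

Making the couplings public simulates all cascades exactly with $r+1$ messages per user. With $r$ messages, the simulation fails with probability at most $mw_n$. Hence
$$R^\star\ge R^\star_{r+1}\quad\text{for every loss},\qquad R^\star\ge R^\star_r-mw_n\quad\text{for losses in }[0,1].$$
Lower bounds for public-coin estimation under communication constraints therefore apply to private cascades, including those with Dobrushin coefficient one.

## Appendix A: Proof of Lemma 1

In (a)–(c) we construct a random partial map and complete it by Fact 3. Let $s_y$ and $\beta_y$ be the sum and the maximum of column $y$. Then $\sum_y(s_y-\beta_y)=m-L(K)$.

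**(a)** Split the rows into two groups using independent uniform signs $\sigma_x$. In column $y$, the smaller of the two group sums is
$$\tfrac12\Big(s_y-\Big|\sum_x\sigma_xK(y|x)\Big|\Big).$$
By Cauchy–Schwarz, its mean is at least $\frac12(s_y-\sqrt{s_y\beta_y})\ge\frac14(s_y-\beta_y)$. Fix signs for which the smaller sums total at least $(m-L(K))/4$.

For each nonzero column $y$ and each pair $x,x'$ from different groups, introduce an edge labeled $y$. Its weight is $K(y|x)K(y|x')$ divided by the larger group sum of that column. The edges labeled $y$ have total weight equal to the smaller group sum, and their weight at a vertex $x$ is at most $K(y|x)$.

We thus have a fractional matching in a bipartite multigraph. Scale it down to total weight $t=\lfloor(m-L(K))/4\rfloor$. By integrality of network flows, it is a mixture of matchings with exactly $t$ edges. Draw such a matching and send both endpoints of each edge to its label. The completed map has at most $m-t$ values.

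**(b)** Let $\beta'_y$ be the second-largest entry of column $y$, counted with multiplicity. Put $\sigma=\sum_y\beta'_y\le m-L(K)$. Choose a pair $(y,t)$ with $0<t\le\beta'_y$ according to the density $1/\max\{1,\sigma\}$, and choose nothing with the remaining probability.

Send all inputs in $S_{y,t}=\{x:K(y|x)\ge t\}$ to $y$. Each $x$ is sent to $y$ with probability at most $K(y|x)$. The completed map satisfies
$$m-\mathbb E|F|\ge\frac{\sum_y\int_0^{\beta'_y}(|S_{y,t}|-1)\,dt}{\max\{1,\sigma\}}=\frac{m-L(K)}{\max\{1,\sigma\}}\ge\min\{1,m-L(K)\}.$$

**(c)** For a map $\varphi$, let $U(\varphi)$ be the set of inputs that share their value with another input. If $|\varphi|<m$, then $|U(\varphi)|\ge m-|\varphi|+1$. Hence
$$q:=\tfrac12\mathbb E|U(F)|\ge\tfrac12\big(m+1-\mathbb E|F|-\mathbb P[|F|=m]\big).$$

Order each fiber of each map cyclically. Choose a pair $(\varphi,x)$ with $x\in U(\varphi)$ with probability $\mathbb P[F=\varphi]/(2\max\{1,q\})$. Assign the value $\varphi(x)$ to $x$ and to its cyclic successor.

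For each $\varphi$, an input is involved in at most two choices. So an input $x'$ is assigned $y$ with probability at most $K(y|x')$. A pair is chosen with probability $\min\{1,q\}$. Therefore $\delta_{m-1}(K)\le(1-q)_+$, which proves (c).

**(d)** Let $F_1$ be the coupling of $K$ from (b), and put $p=\mathbb P[|F_1|=m]$. If $|F_1|=m$, apply (b) to the corresponding rows of $B$. Otherwise couple them arbitrarily. The resulting coupling $F_2$ of $KB$ has $\mathbb E|F_2|\le m-1-p$ and $\mathbb P[|F_2|=m]\le p$. Now (c) gives $\delta_{m-1}(KB)=0$. ∎

## Appendix B: Rejection Sampling for Part of a Kernel

**Lemma 5.** Let $K=G+R$ be a kernel, where $G$ and $R$ are nonnegative matrices. Suppose $G$ has at most $m$ nonzero columns and $L(R)\le J$ for some $J\ge1$. Then, for every integer $M\ge1$,
$$K\in\mathcal C_{m+M}[\xi],\qquad\xi=(1-1/J)^M.$$

*Proof.* Choose a measure $\nu$ of total mass $J$ that dominates every row of $R$. Draw shared independent samples $Z_1,\dots,Z_M$ from $\nu/J$. Input $x$ accepts each $Z_i$ independently with probability $R(Z_i|x)/\nu(Z_i)$.

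Let $b=\sum_yR(y|x)\in[0,1]$. By concavity in $b$, some sample is accepted with probability
$$1-(1-b/J)^M\ge b(1-\xi).$$
Conditional on this event, the first accepted sample has law $R_x/b$. Using an independent coin, output that sample with total probability exactly $b(1-\xi)$. Otherwise draw from $G_x/(1-b)$, or output $Z_1$ if $b=1$.

All inputs together use at most $m+M$ values. The output law dominates $(1-\xi)K_x$, so it is within total variation distance $\xi$ of $K_x$. ∎

## Appendix C: Proof of Lemma 2

Take a random map $F'$ with $|F'|\le m$ that simulates $K$ to error $\xi$. Applying a maximal coupling separately at each input, construct a coupling $F$ of $K$ with $\mathbb P[F(y)\ne F'(y)]\le\xi$ for every $y$. Let $U$ be the set on which the two maps differ, and let $\beta$ be the vector of column maxima of $A$. Then $\mathbb E\beta(U)\le L(A)\xi$.

Given $(F,F')$, couple $A$ using a single uniform variable $\theta\in[0,1]$. Row $x$ samples from $A_x$ conditioned on $U$ if $\theta<A(U|x)$, and from $A_x$ conditioned on the complement otherwise. Since $A(U|x)\le\beta(U)$ for all $x$, the image meets $U$ with probability at most $\beta(U)$.

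Composing this coupling with $F$ shows that $\delta_m(AK)\le L(A)\xi$. Thus
$$AK=(1-w)G+wH,$$
where $G\in\mathcal C_m$, $H$ is a kernel, and $w\le L(A)\xi$.

It follows that $AKB$ is a mixture of kernels $(1-w)\varphi+wHB$ with $|\varphi|\le m$. We have $L(wHB)\le wL(B)\le1$. Lemma 5 with $J=M=1$ places each of these kernels in $\mathcal C_{m+1}$. ∎

## Appendix D: Proof of Lemma 3

We use the following rounding theorem.

**Proposition 2** ([18]). Let $d$ be a pseudometric on a finite set $\mathcal Y$, let $\pi\ge0$ be weights on $\mathcal Y$, and let $k$ be a positive integer. Suppose that $0\le a(y,y')\le\beta(y')$, that $\sum_{y'}a(y,y')=1$ for all $y$, and that $\sum_{y'}\beta(y')\le k$. Then some $S\subseteq\mathcal Y$ with $|S|\le k$ satisfies
$$\sum_y\pi(y)\,d(y,S)\le\frac{20}3\sum_{y,y'}\pi(y)\,a(y,y')\,d(y,y').$$

Let $y,z,u$ index the outputs of $A,B,V$, and let $\beta,\gamma,\kappa$ be their respective column maxima. Discard the zero columns of $V$. We first cluster the rows of $B$ and then use one shared sample per cluster.

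**A fractional clustering.** For each $u$, choose an input $x_u$ that maximizes column $u$ of $ABV$. Define
$$\pi(u,y)=\kappa(u)A(y|x_u),\qquad\pi(y)=\sum_u\pi(u,y),\qquad Q_u(z)=\frac{\gamma(z)V(u|z)}{\kappa(u)}.$$
Then
$$\sum_{u,y}\pi(u,y)=L(V)\le k,\qquad\sum_{u,y}\pi(u,y)\|Q_u\|_1=L(B)\le k.$$
The number $B(z|y)V(u|z)/\kappa(u)$ is at most both $B(z|y)$ and $Q_u(z)$. Hence
$$\sum_{u,y}\pi(u,y)\sum_z\min\{B(z|y),Q_u(z)\}\ge L(ABV)=k-\Delta.$$
Using $|p-q|=p+q-2\min\{p,q\}$, we obtain
$$\sum_{u,y}\pi(u,y)\|B_y-Q_u\|_1\le2\Delta.\tag{9}$$

Next, $\sum_uA(y|x_u)(BV)(u|y)$ is at most $\min\{\beta(y),\pi(y)\}$, and its sum over $y$ is $k-\Delta$. Therefore
$$\sum_y\big(\beta(y)-\pi(y)\big)_+\le\Delta.\tag{10}$$

**Rounding.** Put $d(y,y')={\rm TV}(B_y,B_{y'})$ and
$$a(y,y')=\sum_u\frac{\pi(u,y)}{\pi(y)}A(y'|x_u).$$
If $\pi(y)=0$, let $a(y,\cdot)$ be any row of $A$. The hypotheses of Proposition 2 hold. By the triangle inequality through $Q_u$ and (9),
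$$\sum_{y,y'}\pi(y)a(y,y')d(y,y')=\sum_{u,y,y'}\kappa(u)A(y|x_u)A(y'|x_u)\,d(y,y')\le2\Delta.$$
Proposition 2 and (10) now give a partition into at most $k$ sets $\mathcal Y_i$, with distributions $P_i$, such that
$$\sum_i\sum_{y\in\mathcal Y_i}\beta(y)\,{\rm TV}(B_y,P_i)\le\Delta':=\tfrac{43}3\Delta.\tag{11}$$

Let $b_i=\beta(\mathcal Y_i)$. Every row of $AB$ is dominated by the measure
$$\sum_i\min\{1,b_i\}P_i+\sum_i\sum_{y\in\mathcal Y_i}\beta(y)(B_y-P_i)_+.$$
Thus $k-\Delta\le L(AB)\le\sum_i\min\{1,b_i\}+\Delta'$. As $\sum_ib_i\le k$, this implies
$$\sum_i(b_i-1)_+\le2\Delta'.\tag{12}$$

**Simulation.** Draw independent samples $Z_i\sim P_i$. For $y\in\mathcal Y_i$, put
$$q(y)=\big(1-B(Z_i|y)/P_i(Z_i)\big)_+.$$
Let $B^Z$ send $y$ to $Z_i$ with probability $1-q(y)$, and otherwise to a sample from the normalized measure $(B_y-P_i)_+$. Then $\mathbb Eq(y)={\rm TV}(B_y,P_i)$ and $\mathbb EB^Z=B$.

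The two branches give a decomposition $AB^Z=G+R$ in which $G$ has at most $k$ nonzero columns. By (12),
$$L(R)\le\sum_y\beta(y)q(y)\le\Sigma+2\Delta',\qquad\Sigma=\sum_i\min\Big\{1,\sum_{y\in\mathcal Y_i}\beta(y)q(y)\Big\}.$$
The terms of $\Sigma$ are independent and lie in $[0,1]$, and $\mathbb E\Sigma\le\Delta'$ by (11). So $\mathbb Ee^\Sigma\le e^{(e-1)\Delta'}$, and Markov's inequality gives
$$\mathbb P[\Sigma>2\Delta'+\omega]\le e^{-\omega}.$$

Outside this event, apply Lemma 5 with $J=4\Delta'+\omega\le58(\Delta+\omega)$ and $M=s\ge\omega J$. It gives $AB^Z\in\mathcal C_{k+s}[e^{-\omega}]$. Averaging over the samples and appending $V$ completes the proof. ∎

## Appendix E: Proof of Lemma 4

Let $\beta_y$ be the maximum of column $y$ and put $\gamma_y=1-\beta_y$, so that $\sum_y\gamma_y=u$. For each row $x$, let $y_1(x)\ne y_2(x)$ be the positions of its largest and second-largest entries. Put $d_x=1-K(y_1(x)|x)$. Then $d_x\ge\gamma_{y_1(x)}$, and
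$$\sum_xd_x\le m-\sum_{x,y}K(y|x)^2\le m-\sum_y\beta_y^2\le m-\sum_y(2\beta_y-1)=u+v.$$

Select each column independently with probability $p=u/(2(u+v))$. For every row $x$ such that both $y_1(x)$ and $y_2(x)$ were selected, remove $y_1(x)$. The remaining set $I$ satisfies
$$\mathbb E\sum_{y\in I}\gamma_y\ge pu-p^2(u+v)=2\mu.$$
Fix an outcome $I$ with $\sum_{y\in I}\gamma_y\ge2\mu$. No row has both $y_1(x)$ and $y_2(x)$ in $I$.

Let $O$ contain each $y\in I$ independently with probability $\gamma_y/2$. These will be the unused outputs. We claim that, for every row $x$ and every set $S$ of columns,
$$\mathbb P[S\subseteq O]\le1-K(S|x).\tag{13}$$
Only nonempty sets $S\subseteq I$ need checking. Put $t=|S|$ and $b=1-K(S|x)$.

- If $y_1(x)\notin S$, every entry of the row is at most $b$. Hence $b\ge1/(t+1)\ge2^{-t}\ge\mathbb P[S\subseteq O]$.
- If $y_1(x)\in S$, then $y_2(x)\notin S$, so every entry except the largest is at most $b$. Hence $d_x\le tb$, and $b\ge\gamma_{y_1(x)}2^{-t}\ge\mathbb P[S\subseteq O]$.

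This proves (13).

The finite form of Strassen's theorem [19] states that distributions $P$ and $Q$ have a joint law supported on a given relation if and only if, for every set $S$, the $Q$-mass of the points related to some point of $S$ is at least $P(S)$. For the relation $y\notin O$, this condition is exactly (13). So each row can be sampled jointly with $O$ in such a way that its output avoids $O$.

Sampling the rows conditionally independently given $O$ produces a coupling of $K$ with $|F|\le m'-|O|$. Since $\mathbb E|O|\ge\mu$, the Chernoff bound gives $\mathbb P[|O|<\mu/2]\le e^{-\mu/8}$. ∎
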